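# Sharp Prompt Thresholds for Learning Low-Rank Tasks In-Context under Query-Equivariant Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention pretrained on low-rank regression tasks has a phase transition where the number of tasks reaches their rank. The transition was derived for least squares and Gaussian tasks, which leaves open how much better other training methods can do. We answer this for an arbitrary list of tasks in any dimension $D$, with Gaussian inputs and one supervised query per prompt. Our bounds cover every learner that commutes with rotations of the query. This includes gradient descent from Gaussian initialization on one layer of linear or softmax attention whose query does not attend to itself.

For linear attention with weights affine in the query labels, we determine the optimal error exactly in terms of a matroid rank. For the whole class, with noiseless long contexts, zero error on an $r$-dimensional task space is attainable if and only if every subspace of codimension $k\ge1$ in it excludes the tasks of more than $k(D-r)+k(k-1)/2$ prompts. Falling short of $Dr-r(r+1)/2$ prompts by a fixed fraction leaves an error bounded away from zero, uniformly in the dimension and the tasks. Finally, two task sets with the same covariance can have optimal errors $0$ and nearly $1$.

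## 1 Introduction

In-context learning (ICL) is the ability of a pretrained model to solve a task from examples in its prompt. Linear regression provides a solvable model of it. Takanami, Takahashi and Kabashima (2025), henceforth TTK, study the case where the pretraining tasks span part of an $r$-dimensional subspace of $\mathbb R^D$. Using the replica method, they find a transition when the number of distinct tasks reaches $r$, and they explain it through the spectrum of the task covariance. They also argue that finite contexts supply a regularization that idealized, infinite contexts lack.

These findings concern one estimator and one task ensemble, and the closed formulas assume more than $D^2$ prompts. It is therefore unclear which limitations would survive a different regularizer, curriculum or attention nonlinearity.

In this work, we bound such choices together through a symmetry they share. A single attention layer reads the query through a matrix of its own. Under isotropic training, it must learn from the labels how the coordinates of the query correspond to those of the demonstrations. We call such learners *query-equivariant*, and Section 3.3 says which methods qualify. Throughout, inputs are Gaussian and each prompt supervises one query.

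The governing quantity is the number of prompts whose task lies outside a given subspace. First, these counts give the exact optimal error for linear attention with weights affine in the labels. The optimum is a rescaled minimum-norm solution of the idealized problem, so finite contexts never improve on it (Section 4). Second, for all query-equivariant learners, the counts give an exact criterion for zero error and a dimension-free lower bound that holds up to the threshold (Section 5). Finally, we locate the thresholds in the ensemble of TTK and show that, outside this ensemble, the task covariance does not determine the error (Section 6).

## 2 Related Work

**Theory of pretraining.** Lu et al. (2025) and Letey et al. (2025) compute the limiting error of ridge-trained linear attention for Gaussian tasks, with an interpolation threshold at $D^2$ prompts. Wu et al. (2024) bound the error of stochastic gradient descent from above. Kwon et al. (2026) show that the population optimum fails outside the span of its training tasks. Each of these results analyzes a specified estimator, whereas we optimize over a class of learners for a fixed, arbitrary task list.

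**Lower bounds from symmetry.** The reduction from an equivariant learner to an unknown rotation is due to Ng (2004) and Li, Zhang and Arora (2021). The single-task $\Omega(D^2)$ bound of the latter also hides an orthogonal matrix in a bilinear form. It counts the bits in binary labels and does not identify the leading constant. Our labels are exact real numbers, so that argument does not apply. The proof of Theorem 1 is a dimension argument in the spirit of Warmuth and Vishwanathan (2005), combined with Rado's theorem for generic vectors (Lovász, 1977).

**Recovery on manifolds.** Rong, Wang and Xu (2017) show that the dimension of a matrix variety is the threshold for almost-everywhere recovery from generic measurements. We adapt their incidence count to tasks that need not be generic. Non-identifiability alone gives no quantitative error bound. To obtain one, we combine the capacity inequality of Gurvits (2008) with the estimate of Barvinok (1999) for random determinants.

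## 3 Model

### 3.1 Pretraining Phase

Fix any tasks $w_1,\dots,w_M\in\mathbb R^D$, with repetitions allowed. Prompt $i$ contains $L$ demonstrations $C_i=(x_{il},y_{il})_{l\le L}$ and a query $x_i$ with label $y_i$. All inputs are independent $\mathcal N(0,I_D/D)$ vectors. The label of an input $x$ in prompt $i$ is $w_i^\top x$ plus independent $\mathcal N(0,\sigma^2)$ noise.

A **learner** is a possibly randomized map from these data to a predictor $f(C,x)$. We allow it to know the task list. This strengthens the lower bounds, and when $\sigma=0$ and $L\ge D$ the list can be read from the demonstrations anyway.

### 3.2 Evaluation Protocol

Let $\mathcal T$ be a subspace of dimension $t\ge1$ that contains all the $w_i$. Write $P$ for its orthogonal projector and $P^\perp=I-P$. We draw a test task $w\sim\mathcal N(0,(D/t)P)$, a context $C$ of $\tilde L$ noiseless demonstrations, and a query $x$. The error, averaged also over pretraining, is
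$$\mathcal E=\mathbb E\,(w^\top x-f(C,x))^2 .$$
The zero predictor has error $1$. Two of TTK's protocols are special cases:

- **In-distribution generalization (IDG):** $\mathcal T$ is the $r$-dimensional task space.
- **Out-of-distribution generalization (ODG):** $\mathcal T=\mathbb R^D$.

### 3.3 Architectures and Learners

**Definition.** A learner is **query-equivariant** if the following holds for every data set and every $U\in O(D)$. Replacing each query $x_i$ by $Ux_i$, with demonstrations and labels unchanged, yields a predictor distributed as $(C,x)\mapsto f(C,U^\top x)$.

Consider any model that sees the query only through $W_Qx$, where the matrix $W_Q$ is used nowhere else. One layer of linear or softmax attention, with any number of heads, has this form when the query is masked from the keys and values. The map $W_Q\mapsto W_QU^\top$ is an isometry of parameter space, and it carries the loss on each prompt to the loss on its rotated version. Gradient descent is therefore query-equivariant if $W_Q$ starts at zero, or with i.i.d. centered Gaussian entries independent of the other weights. Momentum, weight decay and any prescribed order of minibatches are allowed.

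The definition does not cover Adam, $\ell_1$ penalties, identity or tied initializations, stacked self-attention, or losses at several positions. It also excludes a query that attends to itself, as in TTK's softmax experiments. Some restriction is necessary, since an unrestricted learner could output a regression algorithm without using any data.

By **linear attention** we mean the reduced model analyzed by TTK,
$$f(C,x)=x^\top W\hat w,\qquad \hat w=\frac D{\tilde L}\sum_{l\le\tilde L}y_lx_l ,$$
with $L$ in place of $\tilde L$ during pretraining. A learner for this model is **affine** if $W$ is an affine function of the query labels once the other data and the random seed are fixed. Minimum-norm least squares, ridge regression, and gradient descent on $W$ for the squared loss with a prescribed schedule are affine.

### 3.4 Counting Parameters

For a subspace $V\subseteq\mathcal T$, define
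$$k_V=t-\dim V,\qquad N_V=\#\{i:w_i\notin V\},\qquad d_V=k_V(D-t)+\binom{k_V}2 .$$
Here $d_V$ is the number of degrees of freedom left in an isometry $\mathcal T\to\mathbb R^D$ once it is known on $V$. We also set $\theta=\tilde L/(\tilde L+t+1)$. Matrix norms and inner products are Frobenius unless marked otherwise.

## 4 The Idealized Solution Is Optimal among Affine Learners

The idealized problem of TTK replaces $\hat w_i$ by $w_i$. Let $W_{\rm id}$ be the minimum-norm solution of its noiseless equations $x_i^\top Ww_i=x_i^\top w_i$, $i\le M$.

**Theorem 1 (Exact error of affine learners).** *Let*
$$\mathcal E_{\rm aff}=\max_{V\subseteq\mathcal T}\frac{Dk_V-N_V}{Dt}.$$
*For all $L$, $\tilde L$ and $\sigma$, every affine query-equivariant learner satisfies*
$$\mathcal E=1-\theta(1-\mathcal E_{\rm aff})+\frac{\mathbb E\|WP-\theta W_{\rm id}\|^2}{\theta t}+\frac{\mathbb E\|WP^\perp\|^2}{\tilde L}. \tag{1}$$
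*Hence $\mathcal E\ge1-\theta(1-\mathcal E_{\rm aff})$. When $\sigma=0$ and $L\ge D$, the learner $W=\theta W_{\rm id}$ attains this bound.*

The proof is given in Appendix B.

**Implications.** TTK observe that the idealized problem is sensitive to initialization. Equation (1) shows that its zero-initialized solution is the best in the class, up to the scalar $\theta$. Any other effect of finite contexts on the weights adds to the error.

The optimum is also approached by ordinary training. For $\sigma=0$, ridge regression on the actual contexts, multiplied by $\theta$, reaches it when $L\to\infty$ and then the penalty tends to zero.

## 5 A Sharp Threshold for All Query-Equivariant Learners

We now allow any predictor and any dependence on the labels. Define the nonincreasing function
$$\phi(z)=\max\{e^{-22/(1-z)},\ 1-4e^{44}z\}\quad(0\le z<1),\qquad \phi(z)=0\quad(z\ge1).$$
The constants are crude. We use only that $\phi$ is positive on $[0,1)$, tends to $1$ at $0$, and depends on neither the dimension nor the tasks.

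**Theorem 2 (Optimal error).** *There is a number $\mathcal E^\star$, determined by the task list and $\mathcal T$, such that every query-equivariant learner has $\mathcal E\ge\mathcal E^\star$ for all $L$, $\tilde L$ and $\sigma$. When $\sigma=0$ and $L\ge D$, one such learner attains $1-\theta(1-\mathcal E^\star)$ with linear attention. If also $\tilde L\ge D$, another attains $\mathcal E^\star$. Moreover:*

*(a) $\mathcal E^\star=0$ if and only if $N_V>d_V$ for every proper subspace $V\subset\mathcal T$.*

*(b) $\mathcal E^\star\le\frac2t\max\{k_V:N_V\le d_V\}$.*

*(c) $\mathcal E^\star\ge\frac{k_V}t\,\phi(N_V/d_V)$ for every $V\subseteq\mathcal T$ with $d_V\ge1$.*

The proof is given in Appendices A, C and D. The optimal learner computes a posterior mean, and we make no claim about its running time.

**Total number of prompts.** Take $t=r$ and $V=\{0\}$, so that $N_V=M$ and $d_V=d_0:=Dr-\binom{r+1}2$. If $M\le(1-\eta)d_0$, the IDG error is at least $e^{-22/\eta}$, however the tasks are chosen. If $M=o(Dr)$, it is at least $1-o(1)$.

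Conversely, $d_0+1$ tasks in general position give $\mathcal E^\star=0$. Indeed, for proper $V$,
$$N_V\ge d_0+1-\dim V,\qquad d_0-d_V=\sum_{j=k_V+1}^r(D-r+j-1)\ge\dim V .$$
The least number of prompts that permits zero error is therefore exactly $d_0+1$.

**The gain from nonlinear training.** In the ODG protocol, an affine learner needs $Dk$ prompts outside each subspace of codimension $k$. A nonlinear learner needs only $\binom k2+1$. The saving is about a factor of two for $k=D$ and much larger for small $k$.

## 6 Consequences for Low-Rank Tasks

### 6.1 Optimal Thresholds in the Gaussian Ensemble

TTK draw a pool of $M_0$ isotropic Gaussian tasks in an $r$-dimensional subspace and sample the $M$ tasks uniformly from it with replacement. They let $D\to\infty$ with $r/D\to\rho$, $M_0/D\to\kappa$ and $M/(DM_0)\to\gamma$, all positive. Put
$$\mu=\min(\rho,\kappa),\qquad \tau=\kappa\gamma=\lim M/D^2,\qquad \tau_c=\mu-\mu^2/2 .$$
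Let $\nu=\rho$ for IDG and $\nu=1$ for ODG.

**Corollary 3 (Phase diagram).** *In this ensemble, $\mathcal E_{\rm aff}\to1-\min(\rho,\kappa,\kappa\gamma)/\nu$ in probability. With probability tending to one,*
$$\mathcal E^\star=1-\frac\mu\nu+o(1)\ \text{ if }\tau>\tau_c,\qquad \mathcal E^\star\ge1-\frac\mu\nu+\frac\mu\nu\,\phi\Big(\frac\tau{\tau_c}\Big)-o(1)\ \text{ if }\tau<\tau_c .$$

The proof is given in Appendix E.

No query-equivariant learner removes the transition at $\rho=\kappa$, since the floor $1-\mu/\nu$ applies to all of them. What can be improved is the amount of data needed to reach this floor. For $\sigma=0$, $\tau>1$ and long training and test contexts, TTK's replica formula for the ODG error is $1-\mu+\mu(1-\mu)/(\tau-1)$. For $\mu<1$, the comparison is as follows.

| Training | Reaches the ODG floor $1-\mu$ |
|---|---|
| Least squares (TTK's prediction) | as $\tau\to\infty$ |
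| Best affine query-equivariant learner | at $\tau=\mu$ |
| Best query-equivariant learner | above $\tau=\mu-\mu^2/2$, and not below |

### 6.2 The Task Covariance Does Not Determine the Error

In the Gaussian ensemble, the transition can be read from the spectrum of $S=\frac1M\sum_iw_iw_i^\top$. For general task sets this fails, even when $M/D^2$ is large.

**Proposition 4 (Equal covariances, opposite errors).** *Let $b\ge3$ be an integer and let $D\ge2b$ be a multiple of $b$. There are two task lists with the same positive definite $S$, each consisting of $b^2D$ distinct tasks of norm $\sqrt D$ used $D/b$ times apiece, with the following ODG errors.*

*(a) For the first list, $\mathcal E_{\rm aff}=\mathcal E^\star=0$. If $\sigma=0$, least squares converges in probability to $W=I$ as $L\to\infty$.*

*(b) For the second list, $\mathcal E_{\rm aff}\ge(1-1/b)^2$ and $\mathcal E^\star\ge(1-1/b)\,\phi(2/(b-2))$.*

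The proof is given in Appendix E. Both lists have $M=bD^2$, and both bounds in (b) tend to $1$ as $b$ grows. Thus, without label noise, a weak direction shared by many tasks can be learned, while the same variance concentrated in a few tasks may not be.

## 7 Conclusion

For query-equivariant pretraining, the number of prompts outside each subspace determines the optimal affine error and decides whether zero error is possible. Within this class, the error floors found by TTK are optimal, while their data requirement can be lowered to the sharp threshold $\mu-\mu^2/2$. Two questions remain open: the exact value of $\mathcal E^\star$ below the threshold, and whether an efficient learner reaches the threshold.

# Supplementary Materials

## A Reduction to a Hidden Rotation

Given $w$, the vector $\hat w$ has mean $w$ and covariance $(|w|^2I+ww^\top)/\tilde L$. Averaging over $w$ and $x$, linear attention with fixed weights $W$ has error
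$$1-\frac2t\langle W,P\rangle+\frac{\|WP\|^2}{\theta t}+\frac{\|WP^\perp\|^2}{\tilde L}. \tag{2}$$

Let $U$ be Haar distributed on $O(D)$ and independent of everything else. Set $x_i'=Ux_i$ and $x'=Ux$. These vectors are i.i.d. Gaussian and independent of $U$. The noiseless query labels are $x_i'^\top Uw_i$, and the test label is $x'^\top Uw$. By equivariance, a learner trained on the queries $x_i'$ and tested at $x'$ has the same error as before. For linear attention, its weights $W'$ are distributed as $UW$, conditionally on $U$ and the original data.

**Lemma 5.** *Let $\hat U=\mathbb E[U\mid(x_i',\,x_i'^\top Uw_i)_{i\le M}]$. The claims of Theorem 2 preceding (a) hold with*
$$\mathcal E^\star=\frac1t\,\mathbb E\|(U-\hat U)P\|^2=1-\frac1t\,\mathbb E\|\hat U\|^2. \tag{3}$$

*Proof.* Changing the sign of $U$ on the orthogonal complement of the span of the tasks preserves its law and the observations. So $\hat U$ vanishes on that complement, which gives the second equality in (3).

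In the rotated experiment, reveal $w$ and the label noise to the predictor. These variables, the demonstrations, $x'$ and the seed are independent of $(U,x_1',\dots,x_M')$. The best prediction is then $x'^\top\hat Uw$, whose error is (3). This proves the lower bound.

Write $\hat U=\psi(x'_{1:M},y_{1:M})$ for noiseless labels. For each $O\in O(D)$, the function $O^\top\psi(Ox'_{1:M},y_{1:M})$ is another version of the conditional mean. Averaging over $O$ makes $\psi$ exactly equivariant.

Now let $\sigma=0$. If $\tilde L\ge D$, the test context determines $w$ almost surely, so the best prediction above comes from a query-equivariant learner. For linear attention, take $W'=\theta\hat U$. Since $\mathbb E\langle\hat U,UP\rangle=\mathbb E\|\hat U\|^2$, equation (2) gives the error $1-\theta(1-\mathcal E^\star)$. ∎

## B Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{x_iw_i^\top\}$. Then $W_{\rm id}=\Pi I$ and $W_{\rm id}P=W_{\rm id}$.

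**The rank of $\Pi$.** We claim that almost surely
$$\operatorname{rank}\Pi=R:=\min_{V\subseteq\mathcal T}\{D\dim V+N_V\}=Dt(1-\mathcal E_{\rm aff}).$$
The matrices $x_iw_i^\top$ with $w_i\in V$ span at most $D\dim V$ dimensions, so the rank is at most $R$.

For the converse, we use Rado's theorem in the form of Perfect (1969). For nonempty finite sets of vectors $E_1,\dots,E_M$, the largest rank obtainable by choosing one vector from each set is
$$\min_{\mathcal I\subseteq[M]}\Big\{\operatorname{rank}\bigcup_{i\in\mathcal I}E_i+M-|\mathcal I|\Big\}.$$
For $E_i=\{e_aw_i^\top:a\le D\}$, this is at least $R$, as one sees by taking $V=\operatorname{span}\{w_i:i\in\mathcal I\}$. Some minor of order $R$ is thus a nonzero polynomial in the queries, and it is nonzero almost surely.

**Orthogonality.** Let $\Pi'$ be the corresponding projection for the rotated queries. It is independent of $U$, and $\Pi'U=UW_{\rm id}$. A Haar matrix satisfies $\mathbb EU=0$ and $\mathbb E\langle U,B_1\rangle\langle U,B_2\rangle=\langle B_1,B_2\rangle/D$. Hence
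$$\mathbb E\|W_{\rm id}\|^2=R/D=t(1-\mathcal E_{\rm aff}). \tag{4}$$

We may assume $\mathbb E\|W\|^2<\infty$, since otherwise both sides of (1) are infinite. By equivariance,
$$\mathbb E\langle W,P-W_{\rm id}\rangle=\mathbb E\langle W',UP-\Pi'U\rangle .$$
Condition on the rotated queries, the demonstrations, the noise and the seed. Then $W'$ is affine in the variables $\langle U,x_i'w_i^\top\rangle$. For any fixed $B$, we have $\langle B,UP-\Pi'U\rangle=\langle BP-\Pi'B,U\rangle$, and $BP-\Pi'B$ is orthogonal to every $x_i'w_i^\top$. The expectation therefore vanishes.

We may thus replace $\langle W,P\rangle$ by $\langle WP,W_{\rm id}\rangle$ in the expectation of (2). Completing the square and using (4) gives (1). For $\sigma=0$, the matrix $\theta W_{\rm id}$ is linear in the labels and query-equivariant, so it attains the bound. ∎

To verify the remark on ridge regression, let $\sigma=0$ and let $\lambda$ be the penalty. The ridge solution has squared norm at most $\sum_iy_i^2/\lambda$. As $L\to\infty$, it converges almost surely, and hence in $L^2$, to the idealized ridge solution. The latter has norm at most $\|W_{\rm id}\|$ and tends to $W_{\rm id}$ as $\lambda\to0$.

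## C Estimating an Isometry from Exact Measurements

The notation in this appendix is local. Let $1\le k\le n$, and let
$$\mathcal M=\{U\in\mathbb R^{n\times k}:U^\top U=I_k\},\qquad d=\dim\mathcal M=nk-\binom{k+1}2 .$$
Draw $U$ uniformly from $\mathcal M$ and, independently, i.i.d. vectors $g_i\sim\mathcal N(0,I_n)$. For arbitrary fixed $u_1,\dots,u_N\in\mathbb R^k$, define
$$y=F_g(U)=(g_i^\top Uu_i)_{i\le N},\qquad \psi(g,y)=\mathbb E[U\mid g,y],\qquad \mathrm{mmse}=\mathbb E\|U-\psi\|^2 .$$

**Proposition 6.** *If $N<d$, then $\mathrm{mmse}\ge k\,\phi(N/d)$. If $N=d$, then $\mathrm{mmse}>0$.*

The difficulty is uniformity in the $u_i$. When they are nearly dependent, both the Jacobian of $F_g$ and the spread of $y$ degenerate. We control the two by the capacity of a single polynomial, which then cancels.

### C.1 Preliminaries

If $N=0$, then $\mathrm{mmse}=k$. Until C.7, assume $1\le N<d$ and put $m=d-N$. Then $n\ge2$ and $d\ge k(n-1)/2\ge nk/4$. Integrals over submanifolds use Hausdorff measure, and $v$ denotes the volume of $\mathcal M$.

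The tangent space at $U_0=\binom{I_k}{0}$ is $\mathbb T=\{\binom AB:A^\top=-A\}$. Define positive semidefinite operators $Q_i$ on $\mathbb T$ by $\langle T,Q_iT\rangle=|Tu_i|^2$. The projections $a_i$ of $g_iu_i^\top$ onto $\mathbb T$ are independent centered Gaussian vectors with covariances $Q_i$.

Let $J=J(U,g)$ be the $N$-dimensional Jacobian of $F_g$ on $\mathcal M$. By rotation invariance, $J^2$ has the law of $\det(\langle a_i,a_j\rangle)_{i,j\le N}$ for every $U$.

The number $\Delta=\mathbb EJ^2$ is a polynomial in the $u_i$. It is not identically zero, because projections of rank-one matrices span $\mathbb T$. Next, $\mathrm{mmse}$ is the infimum of the risks of bounded continuous estimators, and each such risk is continuous in the $u_i$. A uniform lower bound on a dense set of configurations therefore extends to all configurations. So we may assume $\Delta>0$.

Finally, set
$$p(s)=\det\Big(I+\sum_{i\le N}s_iQ_i\Big),\qquad \operatorname{cap}(p)=\inf_{s_1,\dots,s_N>0}\frac{p(s)}{s_1\cdots s_N}.$$

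### C.2 The Jacobian

**Lemma 7.** $\mathbb E\log J\ge\frac12\log\operatorname{cap}(p)-N(\frac12+\log2)$.

*Proof.* The coefficient of $s_1\cdots s_N$ in $\det(I+\sum_is_iX_i)$ is multilinear in the matrices $X_i$. For $X_i=a_ia_i^\top$, it equals $\det(\langle a_i,a_j\rangle)$. By independence, the coefficient of $s_1\cdots s_N$ in $p$ is $\Delta$.

We first recall Gurvits's argument. A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. The polynomial $p$ is stable. Differentiating, or fixing a variable at a real value, preserves stability unless the result is zero (Marcus et al., 2015, Section 3). The coefficients of $p$ are nonnegative by the Cauchy–Binet formula.

Put $p_N=p$ and $p_{j-1}=\partial_{s_j}p_j|_{s_j=0}$, so that $p_0=\Delta$. Fix positive $s_1,\dots,s_{j-1}$ and let $h(z)=p_j(s_1,\dots,s_{j-1},z)$. This polynomial has real roots and nonnegative coefficients, and $h'(0)\ge\Delta s_1\cdots s_{j-1}>0$.

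If $h(0)>0$, factoring gives $h(z)\le h(0)e^{zh'(0)/h(0)}$ for $z>0$. The choice $z=h(0)/h'(0)$ then shows that $\inf_{z>0}h(z)/z\le e\,h'(0)$. If $h(0)=0$, the same bound follows by letting $z\to0$. Thus $\operatorname{cap}(p_j)\le e\operatorname{cap}(p_{j-1})$, and $\operatorname{cap}(p)\le e^N\Delta$.

We next follow Barvinok. Let $G_j=\mathbb E[\det(\langle a_i,a_l\rangle)\mid a_1,\dots,a_j]$. Given $a_1,\dots,a_{j-1}$, this is a positive semidefinite quadratic form in $a_j$ with mean $G_{j-1}$. Hence $G_j/G_{j-1}$ is conditionally a convex combination of squared standard Gaussians. By concavity of the logarithm,
$$\mathbb E\log(G_j/G_{j-1})\ge\mathbb E\log Z^2=-1.27\ldots>-\log4,\qquad Z\sim\mathcal N(0,1).$$
Summing over $j$ gives $\mathbb E\log J^2\ge\log\Delta-N\log4$, and the lemma follows. ∎

### C.3 The Spread of the Measurements

**Lemma 8.** *Let $\lambda=256n$. For every $s\in(0,\infty)^N$, there is a bounded conditional probability density $q(y\mid g)$ on $\mathbb R^N$ such that*
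$$\mathbb E\log\big(v\,q(y\mid g)\big)\ge\frac m2\log\frac{2\pi}\lambda-\frac12\log\frac{p(s)}{s_1\cdots s_N}-(N+1)\log2 .$$

*Proof.* Put $\omega_i=\lambda s_i/4$ and
$$q(y\mid g)=\frac1v\prod_i\sqrt{\frac{\omega_i}{2\pi}}\int_{\mathcal M}e^{-X(U')}\,dU',\qquad X(U')=\frac12\sum_i\omega_i(y_i-g_i^\top U'u_i)^2 .$$
By rotation invariance, we may condition on $U=U_0$. Then $\bar X(U'):=\mathbb E_gX(U')=\frac12\sum_i\omega_i|(U'-U_0)u_i|^2$. Apply Jensen's inequality under the probability density proportional to $e^{-\bar X}$, and then average over $g$. This gives
$$\mathbb E\log(vq)\ge\frac12\sum_i\log\frac{\omega_i}{2\pi}+\log\int_{\mathcal M}e^{-\bar X}. \tag{5}$$

We estimate the integral in a Cayley chart. For $T=\binom AB\in\mathbb T$, set
$$K=\begin{pmatrix}A&-B^\top\\B&0\end{pmatrix},\qquad \Phi(T)=(I-K)^{-1}(I+K)U_0=U_0+2(I-K)^{-1}T\in\mathcal M .$$
Since $K$ is skew-symmetric, $\|(I-K)^{-1}\|_{\rm op}\le1$. Therefore
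$$\bar X(\Phi(T))\le\frac\lambda2\sum_is_i\langle T,Q_iT\rangle. \tag{6}$$

We claim that $\Phi$ does not decrease distances on $\Omega=\{T:\|T\|_{\rm op}\le1/4\}$. From $\Phi(T)-U_0=K(\Phi(T)+U_0)$ we obtain
$$(I-K')(\Phi(T)-\Phi(T'))=2(T-T')+(K-K')(\Phi(T)-U_0).$$
On $\Omega$ we have $\|K-K'\|\le\sqrt2\|T-T'\|$ and $\|\Phi(T)-U_0\|_{\rm op}\le1/2$. So the right side has norm at least $(2-1/\sqrt2)\|T-T'\|$. Also $\|K'\|_{\rm op}\le1/2$, so $\|I-K'\|_{\rm op}\le\sqrt5/2<2-1/\sqrt2$. This proves the claim.

Now let $T$ be a centered Gaussian vector in $\mathbb T$ with precision $\lambda(I+\sum_is_iQ_i)$. The claim and (6) give
$$\int_{\mathcal M}e^{-\bar X}\ge\Big(\frac{2\pi}\lambda\Big)^{d/2}p(s)^{-1/2}\,\mathbb P(T\in\Omega).$$
The covariance of $T$ is at most $I/\lambda$. Adding an independent centered Gaussian matrix to $T$ therefore produces $G/\sqrt\lambda$, where $G$ is a standard Gaussian $n\times k$ matrix. By Jensen's inequality and the standard bound $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt k$, we get $\mathbb E\|T\|_{\rm op}\le1/8$. Markov's inequality gives $\mathbb P(T\in\Omega)\ge1/2$. Substituting into (5) proves the lemma. ∎

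### C.4 The Volume of a Fiber

**Lemma 9.** *Let $\mathcal F=\{U\in\mathcal M:F_g(U)=y,\ J(U,g)>0\}$. For all $c\in\mathbb R^{n\times k}$ and $\beta>0$,*
$$\int_{\mathcal F}e^{-\beta\|U-c\|^2/2}\,dU\le2^{7d}(2\pi/\beta)^{m/2}.$$

*Proof.* The set $\mathcal F$ is an $m$-dimensional submanifold. For a set $\mathcal I$ of $m$ matrix entries, let $j_{\mathcal I}$ be the absolute Jacobian of the projection $U\mapsto U_{\mathcal I}$ on $\mathcal F$. By Cauchy–Binet, $\sum_{\mathcal I}j_{\mathcal I}^2=1$, so $\sum_{\mathcal I}j_{\mathcal I}\ge1$.

A point of $\mathcal F$ with $U_{\mathcal I}=z$ and $j_{\mathcal I}>0$ is a nonsingular solution of $nk-d$ quadratic and $N+m=d$ linear equations in $nk$ unknowns. By Bézout's theorem, there are at most $2^{nk-d}$ such points. The area formula gives
$$\int_{\mathcal F}j_{\mathcal I}\,e^{-\beta|U_{\mathcal I}-c_{\mathcal I}|^2/2}\,dU\le2^{nk-d}(2\pi/\beta)^{m/2}.$$
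Sum over the at most $2^{nk}$ sets $\mathcal I$ and use $nk\le4d$. ∎

### C.5 The Bound up to the Threshold

The coarea formula and Lemma 9, applied with $c=\psi(g,y)$, give
$$\mathbb E\Big[v\,q(y\mid g)\,J\,e^{-\beta\|U-\psi\|^2/2}\Big]=\mathbb E_g\int q(y\mid g)\int_{\mathcal F}e^{-\beta\|U-\psi\|^2/2}\,dU\,dy\le2^{7d}\Big(\frac{2\pi}\beta\Big)^{m/2}.$$
Take logarithms, apply Jensen's inequality, and insert Lemmas 7 and 8. On optimizing over $s$, the capacity cancels:
$$\frac\beta2\,\mathrm{mmse}\ge\frac m2\log\frac\beta\lambda-(7d+2N+1)\log2-\frac N2\ge\frac m2\log\frac\beta\lambda-7d .$$
Put $\eta=m/d=1-N/d$ and choose $\beta=\lambda e^{1+14/\eta}$. Using $d\ge nk/4$ and $\eta\ge e^{1-1/\eta}$, we conclude that
$$\mathrm{mmse}\ge\frac m\beta\ge\frac{k\eta}{1024}\,e^{-1-14/\eta}\ge k\,e^{-22/\eta}. \tag{7}$$
By C.1, this holds for all $u_i$.

### C.6 Few Measurements

Let $\varepsilon=1-\mathrm{mmse}/k$, so that $\mathbb E\|\psi\|^2=\mathbb E\langle\psi,U\rangle=\varepsilon k$. We show that $\varepsilon\le4e^{44}N/d$. We may assume $\varepsilon>0$ and $N\le d/2$. Set $H=\lfloor d/(2N)\rfloor\ge d/(4N)$.

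For each $h\le H$, draw fresh Gaussian vectors $g^h_i$ and independent Haar matrices $O_h\in O(n)$ and $R_h\in O(k)$. Define
$$y_i^h=g_i^{h\top}UR_hu_i,\qquad Y_h=O_h^\top\psi(O_hg^h,y^h)R_h^\top .$$
Given $U$, the $Y_h$ are i.i.d., and $(O_hUR_h,O_hg^h)$ has the unconditional law of $(U,g)$. Hence $\mathbb E[\|Y_h\|^2\mid U]=\mathbb E[\langle Y_h,U\rangle\mid U]=\varepsilon k$.

The conditional mean $\bar Y(U)=\mathbb E[Y_h\mid U]$ satisfies $\bar Y(OUR)=O\bar Y(U)R$. Take $U=U_0$ and $O=\operatorname{diag}(R^\top,\pm I)$. This shows that the lower block of $\bar Y(U_0)$ vanishes and that its upper block commutes with $O(k)$. It follows that $\bar Y(U)=\varepsilon U$.

The estimator $(H\varepsilon)^{-1}\sum_hY_h$ therefore has mean squared error at most $k/(H\varepsilon)$. Given the $O_h$ and $R_h$, it uses $HN\le d/2$ measurements of the form covered by (7). So $1/(H\varepsilon)\ge e^{-44}$, as required. Together with (7), this gives $\mathrm{mmse}\ge k\,\phi(N/d)$.

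### C.7 The Boundary Case

Let $N=d\ge1$ and suppose that $\mathrm{mmse}=0$. Then, for some $g$, the map $F_g:\mathcal M\to\mathbb R^d$ is injective on a set of full measure.

Suppose the maximal rank of its differential is less than $d$. Near a point of maximal rank, the constant rank theorem makes $F_g$ a projection with fibers of positive dimension. By Fubini's theorem, it cannot be injective on a set of full measure.

Otherwise the image has interior, so Sard's theorem provides a regular value with a preimage. The manifold $\mathcal M$ is compact without boundary and $F_g$ is not onto, so its degree modulo 2 is zero. This value therefore has at least two preimages. They have disjoint neighborhoods that map diffeomorphically onto the same open set, which is again a contradiction. This completes the proof of Proposition 6. ∎

## D Proof of Theorem 2

By Lemma 5, it remains to prove (a)–(c) for the quantity (3). We regard $U$ as a uniformly random isometry $\mathcal T\to\mathbb R^D$.

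**Lower bounds.** Fix a proper subspace $V$ and reveal $U|_V$, which can only lower the estimation error. The restriction $\tilde U$ of $U$ to $\mathcal T\cap V^\perp$ is then a uniformly random isometry into $(UV)^\perp$. In the notation of Appendix C, $k=k_V$, $n=D-t+k_V$ and $d=d_V$.

The labels with $w_i\in V$ are now known. After subtracting a known term and multiplying by $\sqrt D$, each other label becomes $g_i^\top\tilde Uu_i$. Here $u_i$ is the projection of $w_i$ onto $V^\perp$, and $g_i$ is the projection of $\sqrt Dx_i'$ onto $(UV)^\perp$. The remaining components of the queries are independent of $(\tilde U,g)$. Proposition 6 with $N=N_V$ gives (c). It also shows that $\mathcal E^\star>0$ whenever $N_V\le d_V$.

**Upper bound.** Fix $U$. Call an isometry $U'$ *consistent* if $x_i'^\top(U'-U)w_i=0$ for all $i$, and let $V(U')=\operatorname{span}\{w_i:U'w_i=Uw_i\}$. Only finitely many subspaces arise in this way.

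Fix one of them, $V$, with $N_V>d_V$. Consider the isometries that agree with $U$ on $V$ and differ from it on every $w_i\notin V$. They form an open subset of a manifold of dimension $d_V$. For each of them, consistency imposes one nontrivial linear condition on each of $N_V$ different queries. The consistent pairs $(U',x'_{1:M})$ thus form a manifold of dimension $d_V+MD-N_V<MD$. Its projection to the space of queries has measure zero.

Almost surely, then, every consistent $U'$ satisfies $N_{V(U')}\le d_{V(U')}$. Since $U'-U$ vanishes on $V(U')$, its rank is at most $k^\ast=\max\{k_V:N_V\le d_V\}$. Hence $\|U'-U\|^2\le4k^\ast$.

Now draw $U'$ from the posterior, conditionally independently of $U$. It is consistent almost surely, so
$$t\,\mathcal E^\star=\tfrac12\mathbb E\|U-U'\|^2\le2k^\ast .$$
This proves (b) and the remaining direction of (a). ∎

## E Proofs for Section 6

**Proof of Corollary 3.** By a Chernoff bound and a union bound, with probability tending to one every pool task occurs at least $(1-o(1))M/M_0$ times. The span $\mathcal S$ of the list then has dimension $s=\min(r,M_0)$, and any $s$ pool tasks are linearly independent.

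A subspace $V\subset\mathcal S$ of codimension $k\ge1$ contains at most $s-k$ pool tasks. It therefore excludes at least $M_0-s+k\ge M_0k/s$ of them. Uniformly in $V$,
$$N_V\ge(1-o(1))\,Mk/s. \tag{8}$$
The minimum defining $R$ in Appendix B may be restricted to $V\subseteq\mathcal S$. By (8) and the choices $V=\{0\}$ and $V=\mathcal S$, we get $R=(1-o(1))\min(Ds,M)$. This gives the limit of $\mathcal E_{\rm aff}$.

Let $\mathcal E^\star_{\mathcal S}$ be the optimal error with test space $\mathcal S$. By (3),
$$t\,\mathcal E^\star=t-s+s\,\mathcal E^\star_{\mathcal S}.$$
For this test space, $d_V\le k(D-s/2)$. If $\tau>\tau_c$, then (8) gives $N_V>d_V$ for all proper $V$, so $\mathcal E^\star_{\mathcal S}=0$ by Theorem 2(a). If $\tau<\tau_c$, apply Theorem 2(c) with $V=\{0\}$, for which $N_V/d_V\to\tau/\tau_c$. ∎

**Proof of Proposition 4.** Fix a subspace $V_0$ of dimension $D/b$. For the second list, take one orthonormal basis of $V_0^\perp$ and $b^3-b+1$ disjoint orthonormal bases of $V_0$, all scaled by $\sqrt D$. These are $b^2D$ tasks in total. Their matrix $S$ is positive definite, has trace $D$, and is scalar on each of $V_0$ and $V_0^\perp$.

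We have $k_{V_0}=D(1-1/b)$ and $N_{V_0}=k_{V_0}D/b$. Hence
$$\frac{N_{V_0}}{d_{V_0}}=\frac{2D/b}{k_{V_0}-1}\le\frac2{b-2},$$
and Theorems 1 and 2(c) give (b).

For the first list, the Schur–Horn theorem provides an orthonormal basis $(h_a)$ with $h_a^\top Sh_a=1$ for all $a$. Take the tasks $\sqrt D\,O_jS^{1/2}h_a$ for $a\le D$ and $j\le b^2$. Here the $O_j$ are orthogonal matrices that preserve $V_0$, chosen generically so that the tasks are distinct. The tasks have norm $\sqrt D$ and second-moment matrix $S$.

For each $j$ these tasks form a basis of $\mathbb R^D$, so $N_V\ge b^2k_V\cdot D/b\ge Dk_V$ for every $V$. Since $Dk_V>d_V$ for proper $V$, we get $\mathcal E_{\rm aff}=\mathcal E^\star=0$. Moreover, the matrices $x_iw_i^\top$ span $\mathbb R^{D\times D}$ almost surely. As $L\to\infty$, the features $x_i\hat w_i^\top$ converge to them in probability. For $\sigma=0$, the least-squares solution therefore converges in probability to $I$. ∎
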